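# Full abstraction for automatic differentiation: nilpotent versus hyperreal infinitesimals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether automatic differentiation (AD) sends contextually equivalent programs to contextually equivalent programs. The setting is the pure ML-family language of Lucatelli Nunes and Vákár, with recursive types, all real constants, smooth primitives including $+$ and $*$, and a sign test that is undefined at zero.

For dual numbers the answer is no. For AD over nilpotent infinitesimals, the equivalences that survive depend only on the order of differentiation. Forward and reverse mode preserve the same ones, and each further order preserves strictly fewer.

For primitives such as $+,*,/,\exp,\log$, we classify all fully abstract overloadings of the reals: they are exactly those that embed in a hyperreal field. Using a new abstract number type in the target, we obtain fully abstract AD for these primitives, and also for primitives that are everywhere analytic. No nontrivial overloading is fully abstract if the sign test is made total, or if $\sin$ is added to the five primitives above.

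## Introduction

#### Full abstraction

Two programs are contextually equivalent if no surrounding program can tell them apart. A translation is *fully abstract* if it preserves and reflects this relation [1]. It then makes no difference whether a component is rewritten into an equivalent one before it is translated, whatever code it is later linked with.

#### AD and program equivalence

Lucatelli Nunes and Vákár [14] study a dual numbers macro $\mathcal D_k$, which replaces $\mathbf{real}$ by $\mathbf{real}\times\mathbf{vect}$, where $\mathbf{vect}$ denotes $\mathbb R^k$. The case $k=1$ is forward mode and $k=\infty$ gives reverse mode. They prove that it computes derivatives of programs between data types and that it respects $\beta\eta$-equality.

Does it respect contextual equivalence at higher types? Does the answer depend on $k$? If it does not, is there an AD macro that does?

#### Contributions

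We study all ways of overloading $\mathbf{real}$ by a larger set of numbers, under Assumption 3.1.

1. The macro $\mathcal D_k$ is not fully abstract. Two nilpotent algebras preserve the same equivalences if and only if they have the same order (Theorem 4.2).
2. Suppose that the primitives are tame and have simple domains (Definition 5.1), as is the case for $+,*,/,\exp,\log$. Then an overloading is fully abstract if and only if it embeds in a hyperreal field (Theorem 5.3).
3. If the primitives are tame, or are all everywhere analytic, there is a fully abstract AD macro into a target with a new base type. In the analytic case it refines $\mathcal D_k$ for any given $k$ (Theorem 6.3).
4. The positive results fail for the original target language, for $\sin$ combined with division, and for a total sign test (Section 7).

#### Why the question matters, and where the difficulty lies

A differentiated library function takes callbacks on dual numbers. Such a callback may read a tangent and use it as a number, as a gradient step does. It is then not the translation of any source function, and the correctness theorem does not apply.

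The positive results face a different obstacle. Termination is not a first-order property, so the transfer principle of nonstandard analysis does not cover it. Indeed, one expects a loop to detect that the hyperreals are not Archimedean.

#### Prerequisites

We assume basic operational and denotational semantics. We use no category theory.

## 1 Key ideas

#### A counterexample

Here are two ways of writing a step of the secant method, as functions of $f$, $a$ and $b$:
$$
a-\frac{f(a)\,(a-b)}{f(a)-f(b)},\qquad\qquad a-f(a)\Big/\frac{f(a)-f(b)}{a-b}.
$$
They have the same denotation, including the same domain, because $f(a)\ne f(b)$ forces $a\neq b$. Over dual numbers, take $a=\epsilon$, $b=0$ and $f(x+x'\epsilon)=x'$. The first program returns $0$. The second divides by $\epsilon$ and is undefined.

#### What must change

A callback can certify that a number is nonzero, and a program may then rely on the sign of any power of that number being defined. So a fully abstract AD can have no nilpotents, and it must give a sign to each nonzero infinitesimal.

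#### Why this can suffice

The sign test is undefined at $0$, so control flow is locally constant where a program terminates. A program that terminates throughout a connected set therefore follows a single finite path there. Following a given path is a first-order property, and it does transfer.

To use this at higher types, we replace a context by one whose extra operations are finite tables. We then let the table entries vary over a connected set of real tuples.

## 2 Overview

Section 3 reduces full abstraction of a macro to a property of the numbers it implements. Section 4 treats nilpotent algebras. Section 5 proves the classification, and Section 6 constructs fully abstract AD. Section 7 gives the impossibility results.

## 3 Number systems, contexts and paths

The purpose of this section is to describe what target contexts can observe without reference to a particular target language.

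### 3.1 The source language

We use the call-by-value language of [14, §§5.1, 9.1]. It has a base type $\mathbf{real}$, finite sums and products, function types, recursive types, iteration and recursion. The test $\mathbf{sign}:\mathbf{real}\to\mathbf 1\sqcup\mathbf 1$ is undefined at $0$.

**Assumption 3.1.** There is a constant for every real number. The primitives include $+$ and $*$, and each denotes a smooth function on an open subset of some $\mathbb R^n$.

Evaluation is deterministic. A run that reaches an undefined operation is stuck and does not terminate. We write $P{\Downarrow}$ if $P$ terminates.

We use computational adequacy in its standard form [7, 18]: when base types denote sets and primitives denote partial functions, a closed term terminates if and only if its $\omega$-cpo denotation is not $\bot$.

For closed terms of the same closed type, $t\lesssim s$ means that $C[t]{\Downarrow}$ implies $C[s]{\Downarrow}$ for every closed context $C$. We write $t\simeq s$ if also $s\lesssim t$.

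We write $a-b$ for $a+(-1)*b$, a semicolon for sequencing, and $\Omega$ for a divergent term. The terms $\mathsf{pos}(e)$ and $\mathsf{neg}(e)$ test the sign of $e$ and terminate exactly when it is positive, respectively negative.

### 3.2 Number systems and oracles

**Definition 3.2 (Number system).** A *number system* is a set $A\supseteq\mathbb R$ with a partial function $A^n\rightharpoonup A$ for each $n$-ary primitive and a partial sign function $A\rightharpoonup\{-,+\}$. On real arguments these have their usual domains and values.

No algebraic laws are imposed. Source programs can be run over $A$, taking its elements as the values of type $\mathbf{real}$. We write $[\![t]\!]_A$ for the corresponding denotation.

**Definition 3.3 (Oracle).** An *oracle* is an additional operation symbol interpreted by an arbitrary partial function $A^n\rightharpoonup A$, with $n\ge0$. An *$A$-context* is a context that may use oracles. The relations $\lesssim_A$ and $\simeq_A$ on source terms are defined using $A$-contexts. We call $A$ *fully abstract* if $\simeq_A$ equals $\simeq$.

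**Lemma 3.4.**

1. If $t\lesssim_A s$, then $t\lesssim s$.
2. If $[\![t]\!]_A=[\![s]\!]_A$, then $t\simeq_A s$.
3. The relation $\lesssim_A$ is unchanged if only oracles with finite domains are allowed.

*Proof.* A run without oracles stays in $\mathbb R$, which gives (1). Part (2) follows from compositionality and adequacy. For (3), suppose that $C[t]$ terminates and $C[s]$ does not. Both facts remain true when each oracle is restricted to the arguments it receives in the run of $C[t]$. ∎

### 3.3 Macros

A *target language* extends the source language by base types, each with continuum many values, and by first-order primitives. These take base values to tuples of base values or to Booleans.

**Definition 3.5 (Implementation).** A macro $M$ *implements* $A$ if:

- $M(\mathbf{real})$ is a finite product $\rho$ of base types, whose values are identified with $A$;
- $M$ sends the constants, the primitives and $\mathbf{sign}$ to terms computing their interpretations in $A$;
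- $M$ commutes with all other type and term formers.

It is *transparent* if each element of $A$ is the value of a closed target term, and any two elements are separated by a total definable function $\rho\to\mathbf{real}$.

By induction on terms, $[\![Mt]\!]=[\![t]\!]_A$.

**Proposition 3.6.** If $M$ implements $A$, then
$$t\lesssim_A s\ \Longrightarrow\ Mt\lesssim Ms\ \Longrightarrow\ t\lesssim s,$$
where the middle relation refers to target contexts. If $M$ is transparent, the first implication is an equivalence. In particular, $\lesssim_{\mathbb R}$ equals $\lesssim$.

*Proof.* For a target type $\sigma$, form $\sigma^\flat$ by replacing each occurrence of $\rho$, and then each remaining base type, by $\mathbf{real}$. This commutes with unfolding recursive types, since $\rho$ contains no type variable or binder. Also $(M\tau)^\flat=\tau$, since $M\tau'=\rho$ only for $\tau'=\mathbf{real}$.

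Identify each base type other than $\rho$ with $A$ by some bijection. We obtain isomorphisms $[\![\sigma]\!]\cong[\![\sigma^\flat]\!]_A$, which are identities when $\sigma=M\tau$.

Translate a target context $K$ into an $A$-context $K^\flat$ along these isomorphisms. Constants and primitives are expressed by oracles, followed by $\mathbf{sign}$ for Boolean results. If $\rho$ is a product, pairing and matching at $\rho$ are also expressed by oracles. Everything else is unchanged. By induction, $[\![K[Mu]]\!]$ corresponds to $[\![K^\flat[u]]\!]_A$ for every source term $u$ of the type of the hole. Adequacy gives the first implication.

The second implication holds because $(MC)[Mu]$ terminates exactly when $C[u]$ does, for each source context $C$.

Now let $M$ be transparent. Let $C$ be an $A$-context with finite oracles such that $C[t]$ terminates and $C[s]$ does not. The set $S$ of numbers passed to oracles in these two runs is finite, because a call outside an oracle's domain ends a run.

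For distinct $a,b\in S$, choose a separating function $p$ and a real $c\notin p(S)$ between $p(a)$ and $p(b)$. The tests $\mathbf{sign}(p(x)-c)$ terminate on $S$ and jointly identify its elements. So each oracle has a target implementation that agrees with it on arguments from $S$, including where it is undefined. Translating $C$ by $M$ and these implementations gives a target context witnessing $Mt\not\lesssim Ms$.

The last claim is the case of the identity macro. ∎

### 3.4 Symbolic paths

An *expression* is built from variables $X_1,\dots,X_m$, real constants and primitives. A *condition* is a Boolean combination of statements
$$e\text{ is defined},\qquad e>0,\qquad e<0,\qquad e=e'.$$
The last three are false if an expression in them is undefined. Conditions make sense over any number system, with inequalities read through its sign function. Over $\mathbb R$, each expression is smooth on an open domain.

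A program $P$ with oracle symbols can be evaluated symbolically, with expressions as the values of type $\mathbf{real}$. Three kinds of step carry a *guard*.

- A primitive call produces the expression $\mathrm{op}(\vec e)$. The guard says that it is defined.
- A test $\mathbf{sign}\,e$ produces either answer. The guard is $e<0$ or $e>0$ accordingly.
- An oracle call $\theta(\vec e)$ produces any variable $X_i$. The guard is $\theta(\vec e)=X_i$.

A *path* of $P$ is a finite sequence of symbolic steps from $P$ to a value.

**Lemma 3.7.** Let $B$ be a number system and let $z\in B^m$ have distinct entries. Interpret the oracles by partial functions with values among the $z_i$. Then $P{\Downarrow}$ if and only if some path has all its guards true at $z$. This path is unique, and evaluating its expressions at $z$ gives the run of $P$.

*Proof.* Use induction on the number of steps. At each symbolic state, at most one step has a true guard. There is such a step exactly when the corresponding concrete state can step, and the results correspond. ∎

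## 4 Nilpotent infinitesimals: a hierarchy indexed by order

Here we compare the equivalences preserved by the usual forms of AD.

**Definition 4.1 (Nilpotent algebra).** A *nilpotent algebra* is a commutative real algebra $A=\mathbb R\oplus N$, where $N$ is a nilpotent ideal, possibly of infinite dimension. Its *order* is the least $r$ with $N^{r+1}=0$.

Write $T^q_xf$ for the Taylor polynomial of degree $q$ of $f$ at $x$, as a polynomial in the displacement. We make $A$ a number system by
$$\mathrm{op}(x+n)=(T^r_x\mathrm{op})(n),\qquad \mathrm{sign}(x+n)=\mathrm{sign}(x),$$
each defined exactly when it is defined at the real part $x$. This is Weil's construction [13, §35]. By the chain rule, an expression $e$ is defined at $x+n$ exactly when it is defined at $x$, and then
$$e(x+n)=(T^q_xe)(n)\qquad\text{for all }q\ge r.\tag{4.1}$$

**Theorem 4.2.** Let $A$ and $B$ be nilpotent algebras of orders $r$ and $q$.

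1. If $r\le q$, then $t\lesssim_Bs$ implies $t\lesssim_As$, at every type.
2. If $r>q$, there are $t,s:(\mathbf{real}\to\mathbf{real})\to\mathbf{real}$ with $[\![t]\!]_B=[\![s]\!]_B$ and $t\not\simeq_As$.

Hence $\simeq_A$ equals $\simeq_B$ if and only if $r=q$.

The following lemma moves oracles between number systems.

**Lemma 4.3.** Suppose that the oracles of an $A$-context take their values among distinct elements $y_1,\dots,y_m$. Let $z\in B^m$. Let $E$ be a set of expressions that contains the variables, whose members are defined at $y$ and at $z$, and such that
$$e(z)=e'(z)\ \Longrightarrow\ e(y)=e'(y)\qquad(e,e'\in E).\tag{4.2}$$
Then the $z_i$ are distinct. Moreover, the oracles can be interpreted over $B$, with values among the $z_i$, so that each oracle guard with arguments in $E$ holds at $z$ exactly when it holds at $y$.

*Proof.* Distinctness is (4.2) for variables. For $\vec e$ in $E$, put $\theta_B(\vec e(z))=z_i$ whenever $\theta_A(\vec e(y))=y_i$, and leave $\theta_B$ undefined elsewhere. By (4.2), $\vec e(z)$ determines $\vec e(y)$. So this is well defined and has the stated property. ∎

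*Proof of Theorem 4.2.* An algebra of order $q\geq1$ contains some $\epsilon\in N$ with $\epsilon^q\ne0$. Indeed, by polarisation, every product of $q$ elements of $N$ is a linear combination of $q$-th powers of elements of $N$. Since $\epsilon^{q+1}=0$, the elements $1,\epsilon,\dots,\epsilon^q$ are linearly independent.

(1) The case $q=0$ is trivial, so choose such an $\epsilon\in B$. Let $C$ be an $A$-context with finite oracles, whose distinct values are $y_1,\dots,y_m$. Let $x\in\mathbb R^m$ be the real part of $y$.

Let $E$ consist of the expressions that are defined at $x$ and use only constants and primitives occurring in $C[t]$ or $C[s]$. This set is countable. Countably many proper algebraic subsets do not cover $\mathbb R^m$. So there is $v\in\mathbb R^m$ at which distinct polynomials $T^q_xe$, for $e\in E$, take distinct values.

Put $z=x+v\epsilon$, and suppose $e(z)=e'(z)$. By (4.1) and linear independence, the homogeneous parts of $T^q_xe$ and $T^q_xe'$ agree at $v$ in each degree. The two polynomials therefore agree at $v$, so they are equal. As $r\le q$, (4.1) gives $e(y)=e'(y)$. Lemma 4.3 now gives a $B$-context $C'$.

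Consider a path of $C[t]$ or $C[s]$ whose guards all hold at $y$, or all hold at $z$. Its expressions lie in $E$. Its primitive and sign guards depend only on $x$, and its oracle guards agree at $y$ and $z$. By Lemma 3.7, $C[u]{\Downarrow}$ if and only if $C'[u]{\Downarrow}$, for $u=t,s$. This proves (1).

(2) Take
$$
\begin{aligned}
t&=\lambda f.\ \mathbf{let}\ a=f(1)\ \mathbf{in}\ \mathsf{neg}(f(0));\ \mathsf{pos}(f(a^{q+1}));\ 0,\\
s&=\lambda f.\ \mathbf{let}\ a=f(1)\ \mathbf{in}\ \mathsf{neg}(f(0));\ \mathsf{pos}(f(a^{q+1}));\ \mathbf{sign}\,a;\ 0.
\end{aligned}
$$
Over $B$, if the sign of $a$ is undefined then $a^{q+1}=0$, so the two earlier tests cannot both succeed. Hence $[\![t]\!]_B=[\![s]\!]_B$.

Over $A$, choose a nilpotent $a$ with $a^{q+1}\neq0$. Let $f$ be the oracle $1\mapsto a$, $0\mapsto-1$, $a^{q+1}\mapsto1$. Then $t\,f$ terminates and $s\,f$ does not. ∎

**Corollary 4.4.** Assume that $\mathcal D_k$ is sound for primitives in the sense of [14]. For $1\le k\le\infty$, it is not fully abstract, and
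$$\mathcal D_kt\simeq\mathcal D_ks\iff\mathcal D_1t\simeq\mathcal D_1s.$$

*Proof.* The macro implements $W_k=\mathbb R\oplus\mathbb R^k$ with zero multiplication on $\mathbb R^k$, which has order $1$. It is transparent, because the target of [14] has basis vectors and handlers that read coordinates. Apply Proposition 3.6 and Theorem 4.2, noting that $\mathbb R$ has order $0$. ∎

Likewise, Taylor mode of order $r$ [10] and $r$-fold nested forward mode preserve the same equivalences. They transparently implement
$$\mathbb R[\epsilon_1,\dots,\epsilon_k]/(\epsilon_1,\dots,\epsilon_k)^{r+1}\qquad\text{and}\qquad\mathbb R[\epsilon_1,\dots,\epsilon_r]/(\epsilon_1^2,\dots,\epsilon_r^2),$$
both of order $r$.

These failures concern termination only.

**Proposition 4.5.** Let $A$ be a nilpotent algebra, let $t\lesssim s$, and let $C$ be an $A$-context of type $\mathbf{real}$. If $C[t]$ and $C[s]$ both terminate, their values are equal.

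*Proof.* Restrict the oracles to the calls made in the two runs. Let $y$ list their values, with real part $x$. Let $E$ be the finite set consisting of the variables and the expressions on the two paths, including the results $e_t$ and $e_s$. Choose $v$ separating the distinct polynomials $T^r_xe$, where $r$ is the order of $A$.

If $e(y)\ne e'(y)$, then $(e-e')(x+\delta v)$ is a nonzero polynomial in $\delta$ of degree at most $r$, plus $o(\delta^r)$. So $z=x+\delta v$ satisfies (4.2) for all small real $\delta>0$. The primitive and sign guards of both paths also hold there.

Lemma 4.3 gives an $\mathbb R$-context in which $t$ and $s$ produce $e_t(z)$ and $e_s(z)$. Append an oracle defined only at $e_t(z)$. Since $t\lesssim_{\mathbb R}s$, we get $e_t(z)=e_s(z)$, and hence $e_t(y)=e_s(y)$. ∎

## 5 Fully abstract number systems

In this section we characterise the number systems that preserve every equivalence.

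**Definition 5.1.** The primitives are *tame* if each subset of $\mathbb R^m$ defined by a condition has finitely many connected components. They have *simple domains* if the domain of each is a product of copies of $\mathbb R$, $\mathbb R\setminus\{0\}$ and $(0,\infty)$.

The real field with exponentiation is o-minimal [22], and sets definable in an o-minimal expansion of the real field have finitely many connected components [6, Ch. 3]. So the primitives $+,*,/,\exp,\log$, which are the running examples of [14], satisfy both requirements.

**Definition 5.2 (Transfer).** A number system $A$ has *transfer* if each condition true at some tuple in $A$ is true at some real tuple.

It has *connected transfer* if, whenever a condition $\varphi$ is true at $y\in A^m$, there is a nonempty connected set $U\subseteq\mathbb R^m$ such that:

- $\varphi$ is true throughout $U$;
- every condition true throughout $U$ is true at $y$.

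By a *hyperreal field* we mean an elementary extension of the ordered real field equipped with the graphs of the primitives. Transfer holds exactly when $A$ embeds in a hyperreal field by a map that fixes $\mathbb R$ and respects primitives and signs, including their domains. One direction is elementarity. The other is compactness, since each finite part of the diagram of $A$ is expressed by a condition.

**Theorem 5.3 (Classification).** Suppose that the primitives are tame and have simple domains. For a number system $A$, the following are equivalent.

1. $A$ is fully abstract.
2. $[\![t]\!]=[\![s]\!]$ implies $t\simeq_As$.
3. $A$ has transfer, that is, it embeds in a hyperreal field.
4. $A$ has connected transfer.

We prove the two main implications separately, as each needs fewer hypotheses.

### 5.1 Connected transfer is sufficient

**Theorem 5.4.** If $A$ has connected transfer, then $\lesssim_A$ equals $\lesssim$ at every type.

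*Proof.* One inclusion is Lemma 3.4. For the other, let $t\lesssim s$, and let $C$ be an $A$-context with finite oracles such that $C[t]{\Downarrow}$.

*Varying the tables.* Let $y\in A^m$ list, without repetition, all arguments and results in the graphs of the oracles. Each oracle is a finite list of entries $\theta(y_I)=y_i$, where $I$ is a tuple of indices. For $z\in\mathbb R^m$ with distinct entries, the equations $\theta(z_I)=z_i$ define real oracles. Call the resulting context $C_z$.

In $C$ and in every $C_z$, the guard $\theta(\vec e)=X_i$ is expressed by the same condition. It is the disjunction of $\vec e=X_I$ over the entries of $\theta$ with result index $i$. So the conjunction of the guards of any path $p$ is a condition $\Gamma_p$.

Let $p$ be the path of $C[t]$ at $y$. Apply connected transfer to
$$\Gamma_p\wedge\bigwedge_{i<j}X_i\neq X_j$$
to obtain $U$. For each $z\in U$, Lemma 3.7 gives $C_z[t]{\Downarrow}$. Since $\lesssim$ equals $\lesssim_{\mathbb R}$, also $C_z[s]{\Downarrow}$. Let $p(z)$ be the path of this last run.

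*The path $p(z)$ is locally constant on $U$.* Fix $w\in U$. We show by induction on $l$ that the runs at all $z\in U$ close enough to $w$ follow the first $l$ steps of $p(w)$.

Unguarded steps are deterministic. A primitive or sign guard that holds at $w$ holds on a neighbourhood of $w$.

Suppose that the next step calls $\theta(\vec e)$ and matches the entry $I$ at $w$. For each other entry $I'$ of $\theta$, we have $\vec e(w)=w_I\neq w_{I'}$. By continuity, $\vec e(z)\ne z_{I'}$ near $w$. But the run at $z\in U$ terminates, so this call matches some entry. It must match $I$, and so it produces the same variable. This completes the induction.

*Returning to $A$.* Since $U$ is connected, $p(z)$ is a single path $p'$. The condition $\Gamma_{p'}$ holds throughout $U$, and hence at $y$. By Lemma 3.7, $C[s]{\Downarrow}$. ∎

### 5.2 Transfer is necessary

Write $e\mathrel\#e'$ for the condition that $e$ and $e'$ are defined and different. A condition is *checkable* if it is a finite conjunction of statements "$e$ is defined", $e>0$, $e<0$ and $e\mathrel\#e'$.

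**Lemma 5.5.** Suppose that $[\![t]\!]=[\![s]\!]$ implies $t\simeq_As$. Let $\varphi$ be checkable. Let $u$ be a source term with free variables $X_1,\dots,X_m:\mathbf{real}$ that terminates at every real tuple satisfying $\varphi$. Then $u$ terminates at every $y\in A^m$ satisfying $\varphi$.

*Proof.* Build a term $c$ that checks the conjuncts in turn. For the first three kinds, it evaluates $e$, $\mathsf{pos}(e)$ or $\mathsf{neg}(e)$. For the $j$-th conjunct of the form $e\mathrel\#e'$, it evaluates
$$\mathsf{neg}(f_j\,e);\ \mathsf{pos}(f_j\,e'),$$
with a fresh variable $f_j:\mathbf{real}\to\mathbf{real}$.

Over $\mathbb R$, the denotation of $c$ is $\bot$ unless $\varphi$ holds, whatever the $f_j$ are. Therefore
$$\lambda(\vec f,\vec X).\,c;\langle\rangle\qquad\text{and}\qquad\lambda(\vec f,\vec X).\,c;u;\langle\rangle$$
have the same denotation. Apply both to $y$, supplied by nullary oracles, and to the oracles $f_j$ that send $e(y)$ to $-1$ and $e'(y)$ to $1$. The first terminates, so the second does too. ∎

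**Proposition 5.6.** Suppose that the primitives have simple domains and that $[\![t]\!]=[\![s]\!]$ implies $t\simeq_As$. Then $A$ has transfer.

*Proof.* Lemma 5.5 gives four facts about $A$.

(a) The operations $+$ and $*$ are total. Take $\varphi$ empty.

(b) Each nonzero element has a sign. Take $X\mathrel\#0$ and $u=\mathbf{sign}\,X$.

(c) We have $a-b=0$ exactly when $a=b$. For one direction, take $X_1\mathrel\#X_2$ and $u=\mathbf{sign}(X_1-X_2)$. For the other, take $(X-X)\mathrel\#0$ and $u=\Omega$.

(d) The domain of a primitive over $A$ is given by the same requirements $X_i\neq0$ and $X_i>0$ as over $\mathbb R$. For sufficiency, take these requirements as $\varphi$ and $u=\mathrm{op}(\vec X)$. For necessity, take "$\mathrm{op}(\vec X)$ is defined", with $u=\mathbf{sign}\,X_i$ or $u=\mathsf{pos}(X_i)$.

Let $\psi$ be a condition true at $y$. Let $E_0$ be the set of its subexpressions that are defined at $y$, and put
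$$E_1=E_0\cup\{e-e':e,e'\in E_0\}.$$
Let $\varphi$ state that all members of $E_1$ are defined, and record the signs of those that are nonzero at $y$. By (a) and (b), this is a checkable condition true at $y$.

Let $g$ be the sum of the squares of the members of $E_1$ that vanish at $y$. Then $g(y)=0$, so $\mathbf{sign}\,g$ does not terminate at $y$. By Lemma 5.5, some real tuple $z$ satisfies $\varphi$ and $g(z)=0$.

Thus each member of $E_1$ is positive, zero or negative at $z$ just as it is at $y$. By (c), the same equalities between members of $E_0$ hold at $z$ and $y$. A subexpression of $\psi$ that is undefined at $y$ contains an undefined call $\mathrm{op}(\vec e)$ with arguments in $E_0$. By (d), that call is undefined at $z$ as well. So every atomic statement of $\psi$ has the same truth value at $z$ and $y$, and $\psi$ holds at $z$. ∎

### 5.3 Proof of the classification

*Proof of Theorem 5.3.* Adequacy gives (1)⇒(2). Proposition 5.6 gives (2)⇒(3), and Theorem 5.4 gives (4)⇒(1).

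For (3)⇒(4), let $\varphi$ be true at $y$. By transfer and tameness, the real set defined by $\varphi$ has components $U_1,\dots,U_l$, with $1\le l<\infty$. Suppose that none satisfies Definition 5.2. Then for each $i$ some condition $\psi_i$ is true throughout $U_i$ and false at $y$. The condition $\varphi\wedge\bigwedge_i\neg\psi_i$ is true at $y$ and at no real tuple, which contradicts transfer. ∎

## 6 Fully abstract AD

We now construct number systems with connected transfer that compute derivatives. Here "eventually" means for all sufficiently small real $\delta>0$.

**Definition 6.1 (Germ system).** A *germ system* is a set $G$ of germs at $0^+$ of continuous real functions, containing the constants, such that:

- each germ in $G$ is eventually positive, eventually zero or eventually negative;
- a primitive applied to germs in $G$ is either eventually undefined, or eventually defined with its germ in $G$.

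It is a number system under pointwise operations and the eventual sign.

**Lemma 6.2.** Germ systems have connected transfer.

*Proof.* Let $y\in G^m$. By induction, an expression defined at $y$ has as its value the germ of $e(y(\delta))$, and any other expression is eventually undefined at $y(\delta)$. Distinct germs are eventually different, because their difference lies in $G$. So each condition eventually has the same truth value at $y(\delta)$ as at $y$. Given $\varphi$ true at $y$, take $U=\{y(\delta):0<\delta<\eta\}$ for small enough $\eta$. ∎

#### Ordered power series

Suppose that each primitive is real analytic on all of $\mathbb R^n$. For $1\le k\le\infty$, take $k$ variables $\epsilon_1,\epsilon_2,\dots$. Let $S_k$ consist of the power series in finitely many of them that converge near $0$. Primitives act by composition.

Give the monomial $\epsilon^\nu$ the number $n_\nu=\prod_ip_i^{\nu_i}$, where $p_i$ is the $i$-th prime. The sign of a nonzero series is the sign of its first nonzero coefficient in this numbering.

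Substituting $\epsilon_i=\delta^{\log p_i}$ turns $\epsilon^\nu$ into $\delta^{\log n_\nu}$. A series with first nonzero term $c\,\epsilon^\nu$ becomes
$$c\,\delta^{\log n_\nu}(1+o(1)).$$
To see this, expand to a degree $d$ with $2^{d+1}>n_\nu$; the remainder is $O(\delta^{(d+1)\log2})$. So the substitution is injective and respects signs and primitives. It identifies $S_k$ with a germ system.

Let $\pi:S_k\to W_k$ discard the terms of degree at least two. We apply it to values of data types entrywise.

#### Germs of expressions

Suppose instead that the primitives are tame. Let $H$ consist of the germs of the eventually defined expressions in one variable $\delta$. A subset of $\mathbb R$ with finitely many components contains or misses some interval $(0,\eta)$. So $H$ is a germ system.

#### The macros

For $G=S_k$ or $G=H$, extend the source language by a base type with values $G$, carrying the constants, primitives and sign of $G$. Add any further first-order primitives, such as ones that build series or read their coefficients. Let $M_G$ replace $\mathbf{real}$ by this type and overload the operations.

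**Theorem 6.3 (Fully abstract AD).**

1. If all primitives are everywhere analytic, then $M_{S_k}$ is fully abstract at every type. Let $t$ be a program between data types, possibly recursive, and let $a$ be an input over $S_k$. If $t$ returns $b$ on $\pi a$ over $W_k$, then on $a$ it returns some $b'$ with $\pi b'=b$. Thus $M_{S_k}$ computes every derivative that $\mathcal D_k$ computes.
2. If the primitives are tame, then $M_H$ is fully abstract at every type. Let $t:\mathbf{real}^n\to\mathbf{real}$ terminate at $x$, and let $v\in\mathbb R^n$. On the germ $x+\delta v$, the program $M_Ht$ returns the germ of $[\![t]\!](x+\delta v)$. Its slope at $0^+$ is the directional derivative.

*Proof.* Full abstraction follows from Lemma 6.2, Theorem 5.4 and Proposition 3.6.

In (1), $\pi$ commutes with primitives by the chain rule. If $\pi c$ has a sign, then $c$ has the same sign, because the constant monomial comes first. So a terminating run over $W_k$ lifts step by step to $S_k$.

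In (2), evaluate $t(X_1,\dots,X_n)$ symbolically along its run at $x$. There are no oracles, so all guards are open conditions. They hold at $x+\delta v$ for small $\delta$, and hence at the germ. All these runs return the value of the same expression. ∎

**Remark 6.4.** The system $S_k$ can be evaluated with lazily generated coefficients behind an abstract type. The sign test searches for a nonzero coefficient, and it diverges exactly on the zero series, as required. This uses an exact zero test on coefficients. At inputs where the source program terminates, first derivatives need only coefficients of degree at most one. We make no claim about running time, or about effective computation in $H$.

## 7 Limits of the construction

We show that the larger target, some restriction on the primitives, and the partial sign test are all needed.

### 7.1 The original target language

**Proposition 7.1.** Let $M$ be a structure-preserving macro into the target language of [14], where $\rho=M(\mathbf{real})$ may be any closed type. Suppose that there are closed terms $\mathsf{seed}:\mathbf{real}\to\rho$ and $\mathsf{der}:\rho\to\mathbf{real}$ such that
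$$\mathsf{der}\,(Mu\,(\mathsf{seed}\,x))\ \text{ evaluates to }\ [\![u]\!]'(x)$$
whenever $u:\mathbf{real}\to\mathbf{real}$ terminates at $x$. Then $M$ does not preserve $\simeq$.

*Proof.* Take $u=\lambda x.x$ and $u=\lambda x.{-x}$. We see that $\mathsf{seed}\,0$ has a value $a$ with $\mathsf{der}\,a=1$, and that translated negation sends $a$ to a value $a^-$ with $\mathsf{der}\,a^-=-1$.

Let $\mathsf{abs}$ test the sign of $x$ and return $-x$ or $x$. The target program $\mathsf{der}(M\mathsf{abs}\,(\mathsf{seed}\,x))$ returns $-1$ for $x<0$ and $1$ for $x>0$. It is continuous wherever it terminates, since a finite run uses finitely many vector coordinates and its guards are open. So it does not terminate at $0$. Either branch would terminate, so the translated sign test fails to terminate on $a$.

Let $t$ take $f:\mathbf{real}\to\mathbf 1\sqcup\mathbf 1$ and $x:\mathbf{real}$, and return $\langle\rangle$ exactly when $f(-x)$ and $f(x)$ return different values. Let $s$ do the same, but evaluate $\mathbf{sign}\,x$ before returning. These programs have the same denotation. Their translations are distinguished by $f=\mathbf{sign}\circ\mathsf{der}$ and $x=a$. ∎

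### 7.2 Sine together with division

Theorem 6.3 covers the primitives $\{+,*,\sin\}$ and the primitives $\{+,*,/\}$. It cannot cover their union.

**Proposition 7.2.** If the primitives have simple domains and include $\sin$ and division, then $\mathbb R$ is the only fully abstract number system.

*Proof.* A fully abstract $A$ has transfer by Proposition 5.6, so it is an ordered field. If $A\ne\mathbb R$, it is not Archimedean, and it contains some $w$ greater than every real.

The identity $\sin^2(\pi X)+\sin^2(\pi(X+\tfrac12))=1$, with $\pi$ now the real constant, holds in $A$ by transfer. Replacing $w$ by $w+\frac12$ if necessary, we may assume that $\sin(\pi w)\neq0$.

Consider the loop that subtracts $1$ from $X$ until the result is negative. It terminates at every real satisfying $X>0$ and $\sin(\pi X)\mathrel\#0$. It does not terminate at $w$, which contradicts Lemma 5.5. ∎

### 7.3 A total sign test

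In [14, §10], the sign test may instead send $0$ to the negative branch.

**Proposition 7.3.** For that variant of the language, $\mathbb R$ is the only fully abstract number system.

*Proof.* Lemma 5.5 holds with the same proof, reading $e\le0$ for $e<0$. Let $A$ be fully abstract, and suppose that $a\in A\setminus\mathbb R$.

By the lemma, the sign of $a-c$ is defined for every real $c$. Let $L$ be the set of $c$ for which it is positive. This set is downward closed: for $c'<c$, apply the lemma to $X-c>0\wedge X-c'\le0$ and $u=\Omega$.

The search for a natural number $n$ with $X-(-n)>0$ and $X-n\le0$ terminates on all reals, and hence at $a$. So $L$ is nonempty and bounded above. Let $b=\sup L$.

Now search for $n$ with
$$X-(b+2^{-n})>0\qquad\text{or}\qquad X-(b-2^{-n})\le0.$$
This terminates at every real satisfying $X\mathrel\#b$. It does not terminate at $a$, which contradicts the lemma. ∎

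## 8 Related work

The language and the macros $\mathcal D_k$ are those of Lucatelli Nunes and Vákár [14], whose partial conditionals follow Abadi and Plotkin [2]. Huot, Staton and Vákár [10] prove Taylor mode correct for a total higher-order language and discuss the non-uniqueness of derivatives at higher types. Di Gianantonio, Edalat and Gutin [5] use dual numbers to differentiate functionals. Manzyuk et al. [15] exhibit a different failure of higher-order AD, caused by the tagging of perturbations. To our knowledge, this literature does not determine which contextual equivalences AD preserves.

Building a source context that imitates a finite part of a target run is an established method in secure compilation; see Devriese, Patrignani and Piessens [4]. Symbolic paths are standard in computation over the reals [3], and Mazza and Pagani [16] use stability of traces to study AD.

The closest precedent for Theorem 5.4 is due to Tucker and Zucker [21]. They show that total while-computable functions on connected total algebras are definable by terms. We take the connectedness argument from that setting. Our addition is its application to higher-order contexts through varying tables, where matching an entry is not an open condition, together with the converse in Proposition 5.6.

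The number systems themselves are not new. Weil algebras are classical [13] and were applied to AD by Ishii [11]. Lazy derivative towers are due to Karczmarczuk [12], and germ systems are modelled on Hardy fields. Resolving a branch by higher coefficients occurs in one-sided Taylor arithmetic [8, Ch. 14] and is related to Nesterov's lexicographic differentiation [17]. Shamseddine and Berz [19] compute derivatives at exceptional points in a non-Archimedean field, and Gutin [9] discusses dual numbers as quotients of subrings of such fields. Suenaga and Hasuo [20] program with hyperreals, but allow loops to run for infinitely many steps, whereas all our terminating runs are finite. What we add is the relation between these kinds of infinitesimal and program equivalence.
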